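# AN ELEMENTARY CONSISTENCY PROOF FOR THE ESTIMATION OF COVARIANCE MATRIX DISTANCES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Many distances between covariance matrices $C_1$ and $C_2$ are averages of a function over the eigenvalues of $C_1^{-1}C_2$. Tiomoko, Couillet, Moisan and Zozor showed that a contour integral estimates these averages consistently when the dimension is proportional to the sample sizes.

We give a short proof of their theorem which invokes no result of random matrix theory. One leave-one-out computation on a positive definite matrix yields an identity between the sample and population spectra on the negative real axis. The same identity also controls the integration contour. As an application, the estimator of the Fisher distance is written exactly as a single real integral.

***Index Terms***— Covariance distance, random matrix theory, leave-one-out method, Fisher information metric.

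## 1. INTRODUCTION

Signals and images are often classified by comparing covariance matrices, using the Fisher or Bhattacharyya distance or the Kullback–Leibler divergence. Substituting sample covariances $\hat C_1,\hat C_2$ in these quantities leaves a bias when the dimension $p$ is comparable to the sample sizes. The main theorem of [1] removes this bias by means of a contour integral built from the eigenvalues of $\hat C_1^{-1}\hat C_2$.

The proof, sketched in [1] and detailed in [2], has two costly parts. It applies the limiting spectral theory of [3, 4] twice, conditioning on one sample, and then composes two changes of variable. It must also show that the transformed contour is valid, which takes a separate appendix in [2]. Later estimators of related quantities [5, 6] also start from the Marchenko–Pastur equation.

Our argument replaces both parts. For $z<0$, the matrix $\hat C_2-z\hat C_1$ is a sum of independent nonnegative rank-one terms, so both samples can be treated in one computation. The outcome is an identity $g_\mu=g_\nu\circ w$, where $w$ is the change of variable in the estimator. Since $g_\nu$ takes values in $[0,1]$ on the negative axis, this identity prevents $w$ from sending any point of the contour to that axis. We need no truncation, no uniqueness theorem for a fixed-point equation, and no description of the limiting support.

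Several ideas are borrowed. The use of Cauchy's formula with a change of variable is due to Mestre [7] and, in this model, to [1, 2]. Combining leave-one-out with concentration is classical [3, 8, 9]. Resolvents of sums of sample covariance matrices are studied in [10, 11], and a small ridge is used for Beta matrices in [12]. The limiting identity is a form of the known equation for Fisher matrices [2, 13]; its one-sample version is the subordination relation of [6, Lemma 1.3]. Our contribution is the direct route from the model to the theorem.

Section 2 sets out the model, Section 3 states and proves the theorem, and Section 4 treats the Fisher distance.

## 2. MODEL AND ASSUMPTIONS

For $a\in\{1,2\}$ and $1\le i\le n_a$, let $x_i^{(a)}=C_a^{1/2}\tilde x_i^{(a)}$, where $C_a$ is a deterministic positive definite $p\times p$ matrix. For each $p$, the entries of all the $\tilde x_i^{(a)}$ are independent, real or complex, with mean zero, variance one and fourth absolute moment at most a constant $\kappa$. Put $\hat C_a=\frac1{n_a}\sum_i x_i^{(a)}x_i^{(a)*}$.

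**Assumption 1** (Growth Rates)**.** *For $a=1,2$, the ratio $p/n_a$ tends to some $c_a\in(0,1)$, and the operator norms $\|C_a\|$, $\|C_a^{-1}\|$ are bounded in $p$.*

Let $\mu_p$ and $\nu_p$ be the empirical eigenvalue distributions of $\hat C_1^{-1}\hat C_2$ and $C_1^{-1}C_2$. The quantity to estimate is $\int f\,d\nu_p$. The $\nu_p$ live in a fixed compact subset of $(0,\infty)$, but need not converge.

In place of the Stieltjes transform $m_\theta$ of a probability measure $\theta$, we use
$$g_\theta(z)=\int\frac{t}{t-z}\,d\theta(t)=1+zm_\theta(z).$$
The two functions of [1] are then $\varphi_p(z)=z(1-c_1+c_1g_{\mu_p}(z))$ and $\psi_p(z)=1-c_2g_{\mu_p}(z)$. Their ratio is
$$w_p(z)=\frac{\varphi_p(z)}{\psi_p(z)}=z\,M(g_{\mu_p}(z)),\qquad M(\gamma)=\frac{1-c_1+c_1\gamma}{1-c_2\gamma}.$$

Write $H=\{\operatorname{Re}z>0\}$ and $[-\infty,0]=(-\infty,0]\cup\{\infty\}$. Set
$$k=(1-c_1)(1-c_2),\qquad \alpha=\arccos\frac{1-k}{1+k}\in\Big(0,\frac\pi2\Big).$$
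For $\theta$ compactly supported in $(0,\infty)$, we record three elementary facts.

**(P1)** Both $g_\theta$ and $M$ preserve the sign of the imaginary part.

**(P2)** $g_\theta$ maps $[-\infty,0]$ into $[0,1]$, and $M$ maps $[0,1]$ onto $[1-c_1,1/(1-c_2)]$. Thus $M\circ g_\theta$ is finite and positive on $[-\infty,0]$.

**(P3)** If $\operatorname{Re}u\le0$, then $|\arg M(g_\theta(u))|\le\frac\pi2-\alpha$.

For (P3), each $1/(1-u/t)$ lies in the closed disc with diameter $[0,1]$, hence so does their average $g_\theta(u)$. The real Möbius map $M$ sends this disc to the disc with diameter $[1-c_1,1/(1-c_2)]$, whose radius divided by its centre is $\cos\alpha$.

## 3. MAIN RESULT

Let $f$ be analytic on $\Omega=H$ or, more generally, on a simply connected open set $\Omega$ with $H\subset\Omega\subset\mathbb C\setminus(-\infty,0]$. A *contour* is a positively oriented, piecewise smooth Jordan curve. For a contour $\Gamma\subset H$ surrounding $\operatorname{supp}\mu_p$, the estimator is
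$$\hat D_p(f,\Gamma)=\frac1{2\pi i}\oint_\Gamma f\!\left(\frac{\varphi_p(z)}{\psi_p(z)}\right)\left[\frac{\varphi_p'(z)}{\varphi_p(z)}-\frac{\psi_p'(z)}{\psi_p(z)}\right]\frac{\psi_p(z)}{c_2}\,dz. \tag{1}$$
It is *defined* when $f$ is evaluated within its domain, that is, when $w_p(\Gamma)\subset\Omega$.

**Theorem 1.** *Under Assumption 1, the following holds with probability one. Let $\Gamma\subset H$ be any contour surrounding $\bigcup_{p\ge p_0}\operatorname{supp}\mu_p$ for some $p_0$, and let $K$ be the closure of this union.*

*(i) As $p\to\infty$ through all values for which (1) is defined,*
$$\int f\,d\nu_p-\hat D_p(f,\Gamma)\longrightarrow0 .$$

*(ii) Suppose that $\Gamma$ surrounds $K$, and that either $\Omega=\mathbb C\setminus(-\infty,0]$ or $\Gamma\subset\{|\arg z|<\alpha\}$. Then (1) is defined for all large $p$.*

Part (i) with $\Omega=H$ is Theorem 1 of [1, 2]. Three comments relate our statement to theirs.

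- The bracket in (1) is printed with the opposite sign in [1], which would estimate $-\int f\,d\nu_p$. We use the sign of [2]. We also follow [2] in making explicit that the entries are independent and that $f$ is analytic on $H$.
- Both papers tacitly take (1) to be defined. This is not automatic for $\Omega=H$: by (P1), $\operatorname{Re}w_p(iy)<0$ for real $y\ne0$. Part (ii) supplies valid contours for every $f$. It allows all contours around $K$ for powers, $\log^jt$ and $\log^j(1+st)$, $s>0$.
- As in [1], the existence of a surrounding contour is a hypothesis. It holds almost surely when the entries come from fixed i.i.d. arrays [14], a fact the proof does not use.

Apart from basic complex analysis, we use two textbook results.

*McDiarmid's inequality* [15]: if $Z$ is a real function of $n$ independent vectors, and changing any one of them changes $Z$ by at most $d$, then $\mathbb P(|Z-\mathbb EZ|>t)\le2e^{-2t^2/(nd^2)}$.

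*Runge's theorem* [16, Ch. 13]: an analytic function on a simply connected open set is a locally uniform limit of polynomials. (On $H$, Taylor polynomials on large discs suffice.)

All the probability is in the first lemma.

**Lemma 1.** *For each $z<0$, almost surely $g_{\mu_p}(z)-g_{\nu_p}(w_p(z))\to0$ along the $p$ for which $\hat C_1$ is invertible.*

*Proof.* Write $\tau=\frac1p\operatorname{tr}$ and $\varepsilon=p^{-1/4}$, and set
$$S_1=-z\hat C_1,\quad S_2=\hat C_2,\quad T_a=\mathbb ES_a,\quad Q=(S_1+S_2+\varepsilon I)^{-1},\quad q_a=\tau(S_aQ).$$
Then $q_a\ge0$ and $q_1+q_2+\varepsilon\tau(Q)=1$.

Each $S_a$ is a sum of $n_a$ independent terms $yy^*$, with $y=n_a^{-1/2}T_a^{1/2}\tilde x$. Let $Q_y$ be $Q$ with the term $yy^*$ deleted, and let $h_y=y^*Qy\in[0,1]$. The matrix $Q_y-Q=Qyy^*Q_y$ has rank at most one, and
$$0\preceq Q_y-Q\preceq Q_y\preceq\varepsilon^{-1}I,\qquad y^*Q=(1-h_y)\,y^*Q_y. \tag{2}$$

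*Concentration.* Delete a vector $y$ of either sample, and let $B$ be what remains of $S_a$. Since $0\preceq B\preceq Q_y^{-1}$, the matrix $B^{1/2}(Q_y-Q)B^{1/2}$ lies between $0$ and $I$. Its rank is at most one, so $\operatorname{tr}BQ_y-\operatorname{tr}BQ\in[0,1]$. Also $\operatorname{tr}S_aQ-\operatorname{tr}BQ\in\{0,h_y\}$. Hence $pq_a$ is within $1$ of $\operatorname{tr}BQ_y$, which does not depend on $y$. McDiarmid's inequality with $d=2/p$ and the Borel–Cantelli lemma give
$$q_a-\mathbb Eq_a\to0\ \text{ a.s.},\qquad \mathbb E|q_a-\mathbb Eq_a|=O(p^{-1/2}). \tag{3}$$

*The mean.* Let $A$ be deterministic with $\|A\|=O(1)$. For any fixed matrix $R$, expanding the square gives $\mathbb E|\tilde x^*R\tilde x-\operatorname{tr}R|^2\le(\kappa+1)\operatorname{tr}RR^*$. Apply this conditionally on $Q_y$, and then replace $Q_y$ by $Q$ in the trace, which by (2) changes the trace by $O(1/\varepsilon)$. For $y$ in sample $a$, we obtain uniformly
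$$\mathbb E\Big|y^*Q_yAy-\tfrac1{n_a}\operatorname{tr}(T_aQA)\Big|=O(p^{-1/2}\varepsilon^{-1})=o(1).$$
Summing over sample $a$, (2) and the definition of $q_a$ give
$$\tau(S_aQA)=\frac1p\sum_y(1-h_y)\,y^*Q_yAy,\qquad \frac1{n_a}\sum_y(1-h_y)=1-\frac p{n_a}q_a .$$
Put $\beta_a=1-\frac p{n_a}\mathbb Eq_a\in[1-\frac p{n_a},1]$. It follows that
$$\mathbb E\tau(S_aQA)=\mathbb E\Big[\big(1-\tfrac p{n_a}q_a\big)\tau(T_aQA)\Big]+o(1)=\beta_a\,\mathbb E\tau(T_aQA)+o(1), \tag{4}$$
where the last step uses (3) and $|\tau(T_aQA)|=O(1/\varepsilon)$.

With $A=I$, (4) reads $\mathbb Eq_a=\beta_a\mathbb E\tau(T_aQ)+o(1)$. Since $q_a\le1$ and $\beta_aT_a$ is bounded below, $\mathbb E\tau(Q)=O(1)$. Therefore $\mathbb Eq_1+\mathbb Eq_2\to1$, and $\varepsilon\,\mathbb E|\tau(QA)|\le\varepsilon\|A\|\,\mathbb E\tau(Q)\to0$.

Let $T=\beta_1T_1+\beta_2T_2$. Adding (4) over $a$ and using $(S_1+S_2)Q=I-\varepsilon Q$ gives $\tau(A)=\mathbb E\tau(TQA)+o(1)$. The choice $A=\beta_2T_2T^{-1}$ yields
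$$g_{\nu_p}(z\beta_1/\beta_2)=\tau(\beta_2T_2T^{-1})=\beta_2\mathbb E\tau(T_2Q)+o(1)=\mathbb Eq_2+o(1). \tag{5}$$

*Removing the ridge.* We have $g_{\mu_p}(z)=\tau(S_2(S_1+S_2)^{-1})=1-\tau(S_1(S_1+S_2)^{-1})$. As $Q\preceq(S_1+S_2)^{-1}$,
$$q_2\le g_{\mu_p}(z)\le1-q_1 .$$
By (3) and $\mathbb Eq_1+\mathbb Eq_2\to1$, almost surely
$$g_{\mu_p}(z)=\mathbb Eq_2+o(1)=1-\mathbb Eq_1+o(1).$$
In particular $z\beta_1/\beta_2=w_p(z)+o(1)$. The $g_{\nu_p}$ are uniformly Lipschitz on $(-\infty,0]$, so (5) proves the lemma. □

The second lemma lets us choose the contour. The segments in its proof are the branch cuts observed in [1, Section 4].

**Lemma 2.** *For fixed $p$, all contours $\Gamma\subset H$ surrounding $\operatorname{supp}\mu_p$ for which (1) is defined give the same value of (1).*

*Proof.* Write $g=g_{\mu_p}$, which increases on the real line between its poles. Suppose $x>0$ and $g(x)\ge1/c_2$. As $g(x)>0$, some eigenvalue lies to the right of $x$. On the segment from $x$ to the nearest one, $g\ge1/c_2$ and so $w_p\in[-\infty,0]$. Thus $\Gamma$ misses this segment and must surround $x$. If $g(x)\le1-1/c_1<0$, the same argument applies to the left.

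In particular $\Gamma$ surrounds all zeros of $\varphi_p$ and $\psi_p$ in $H$, since these are real by (P1). For polynomial $f$, (1) is therefore the sum of all residues in $H$ of a rational function, whatever $\Gamma$ is. Runge's theorem extends the equality to every $f$. □

*Proof of Theorem 1.* Fix an outcome for which Lemma 1 holds at all rational $z<0$. The set $K$ is compact in $(0,\infty)$, so every subsequence has a further subsequence along which $\mu_p\to\mu$ and $\nu_p\to\nu$ weakly. It suffices to prove (i) and (ii) along such a subsequence. There $g_{\mu_p}\to g_\mu$ locally uniformly off $K$, and $w(z)=zM(g_\mu(z))$ is meromorphic off $K$.

*Step 1: the identity.* Lemma 1 gives
$$g_\mu(z)=g_\nu(w(z)) \tag{6}$$
for rational $z<0$. For every $z<0$ we have $w(z)<0$ by (P2). For nonreal $z$, the factors $z$ and $M(g_\mu(z))$ are both in the upper or both in the lower half-plane by (P1), so $w(z)\notin[0,\infty)$. Both sides of (6) are thus analytic on $\mathbb C\setminus[0,\infty)$, and they agree there. By continuity, (6) holds at every $z\notin K$ with $w(z)\notin\operatorname{supp}\nu$, including the case $w(z)=\infty$. At such points
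$$w(z)=z\,M\big(g_\nu(w(z))\big). \tag{7}$$

*Step 2: the range of $w$.* Let $z\in H\setminus K$. If $w(z)\in[-\infty,0]$, then (7) and (P2) make $w(z)$ a finite positive multiple of $z$, which is absurd. If $|\arg z|<\alpha$ and $\operatorname{Re}w(z)\le0$, then (7) and (P3) give $|\arg w(z)|<\pi/2$, which is again absurd. Hence
$$w(H\setminus K)\subset\mathbb C\setminus(-\infty,0],\qquad w(\{|\arg z|<\alpha\}\setminus K)\subset H. \tag{8}$$
In particular $w$ has no pole in $H\setminus K$, so $w_p\to w$ and $w_p'\to w'$ locally uniformly there. Together with (8), this proves (ii).

*Step 3: Cauchy's formula.* By (P2), $w(z)/z$ has positive limits at $0$ and at $\infty$. We can therefore choose $0<r<R$ with $K\subset(r,R)$ and $\operatorname{supp}\nu\subset(w(r),w(R))$. Let $\Gamma_0$ be a rectangle crossing the real axis at $r$ and $R$, thin enough to lie in $\{|\arg z|<\alpha\}$.

By (8), $w(\Gamma_0)\subset H$. By (6) and (P1), $w$ preserves the sign of the imaginary part. So $w(\Gamma_0)$ runs from $w(R)$ to $w(r)$ above the real axis and returns below it. It thus winds once around every point of $\operatorname{supp}\nu$.

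The integrand of (1) equals $f(w_p)\frac{w_p'}{w_p}\big(\frac1{c_2}-g_{\mu_p}\big)$. Uniform convergence on $\Gamma_0$, identity (6) and the substitution $u=w(z)$ give
$$\hat D_p(f,\Gamma_0)\longrightarrow\frac1{2\pi i}\oint_{w(\Gamma_0)}\frac{f(u)}u\left(\frac1{c_2}+\int\frac{t\,d\nu(t)}{u-t}\right)du=\int f\,d\nu .$$
The equality is Cauchy's formula for $f(u)/u$, which is analytic on $H$. Finally, $\int f\,d\nu_p\to\int f\,d\nu$, and Lemma 2 gives $\hat D_p(f,\Gamma)=\hat D_p(f,\Gamma_0)$ for all large $p$ for which the left side is defined. This proves (i). □

**Remark.** The proof is unchanged if $p/n_a$ replaces $c_a$ in (1), as in [2]. Other domains of analyticity are also allowed. Suppose that $\Gamma$ surrounds $K$, that $f$ is analytic on any simply connected open set $U$, and that $w_p(\Gamma)\cup\operatorname{supp}\nu_p$ stays in a compact $L\subset U$. Along each subsequence above, the estimation error is eventually at most a constant times $\sup_L|f|$. It tends to zero for polynomials, hence for $f$ by Runge's theorem.

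## 4. APPLICATION: THE FISHER DISTANCE

The squared Fisher distance is $\int\log^2t\,d\nu_p(t)$. By Theorem 1 with $\Omega=\mathbb C\setminus(-\infty,0]$, every contour in $H$ surrounding $K$ estimates it consistently. In [1, Theorem 2], the integral is evaluated with dilogarithms and then approximated by a closed form. We do not rederive that approximation, but give an exact real expression instead.

**Proposition 1.** *Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\hat C_1^{-1}\hat C_2$. Whenever the left side is defined,*
$$\hat D_p(\log^2,\Gamma)=\int_0^\infty\log^2|w_p(-s)|\;\frac1p\sum_{i=1}^p\frac{\lambda_i}{(\lambda_i+s)^2}\,ds-\frac{\pi^2}3 .$$

With $s$ in place of $|w_p(-s)|$, the right side is the plug-in estimator $\frac1p\sum_i\log^2\lambda_i$, by an identity of Haagerup and Möller [17, eq. (8)]. The whole correction is therefore the factor $M(g_{\mu_p}(-s))$ inside the logarithm.

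*Proof.* Write $g=g_{\mu_p}$. Since $\psi_p'=-c_2g'$, integration by parts gives
$$\hat D_p(\log^2,\Gamma)=\frac1{2\pi i}\oint_\Gamma\tfrac13\log^3(w_p(z))\,g'(z)\,dz .$$
The zeros $\zeta_j$ of $\psi_p$ are positive by (P1) and (P2), and $\psi_p'(\zeta_j)<0$. Expanding $M\circ g$ in partial fractions therefore gives
$$w_p(z)=(1-c_1)z+\sum_j\frac{b_jz}{\zeta_j-z},\qquad b_j>0,$$
so $w_p$ preserves the sign of the imaginary part. By the proof of Lemma 2, $w_p$ is finite and positive at every $x>0$ outside $\Gamma$. The integrand is thus analytic outside $\Gamma$ and off $(-\infty,0]$.

Deform $\Gamma$ into a keyhole contour along $(-\infty,0]$. The two circles contribute nothing in the limit, since $\log w_p=\log z+O(1)$ on them, $g'$ is bounded near $0$, and $g'(z)=O(|z|^{-2})$ at infinity. On the two sides of the cut, $\log w_p=\log|w_p|\pm i\pi$. The jump of $\frac13\log^3w_p$ is then $2\pi i(\log^2|w_p|-\pi^2/3)$. As $\int_{-\infty}^0g'(x)\,dx=1$, the formula follows. □

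## 5. CONCLUDING REMARKS

The consistency of (1) rests on one relation on the negative real axis. The condition $c_1,c_2<1$ keeps the weights $\beta_a$ away from zero in Lemma 1. It also makes $M$ finite and positive on $[0,1]$, which settles the choice of contour.

Independence of the entries within a sample vector was used only to bound the variance of a quadratic form. The theorem therefore holds for all independent isotropic vectors satisfying the same bound. Since the argument passes through subsequences, it gives no rate of convergence, and it does not address the case $p>n_a$.

## 6. REFERENCES

[1] M. Tiomoko, R. Couillet, E. Moisan and S. Zozor, "Improved estimation of the distance between covariance matrices," in *Proc. IEEE ICASSP*, 2019.

[2] R. Couillet, M. Tiomoko, S. Zozor and E. Moisan, "Random matrix-improved estimation of covariance matrix distances," *J. Multivariate Anal.*, vol. 174, 2019. arXiv:1810.04534.

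[3] J. W. Silverstein and Z. D. Bai, "On the empirical distribution of eigenvalues of a class of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, pp. 175–192, 1995.

[4] J. W. Silverstein and S.-I. Choi, "Analysis of the limiting spectral distribution of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, pp. 295–309, 1995.

[5] R. Pereira, X. Mestre and D. Gregoratti, "Consistent estimation of a class of distances between covariance matrices," arXiv:2409.11761, 2024.

[6] B. Deitmar, "Estimation of population linear spectral statistics by Marchenko–Pastur inversion," arXiv:2504.03390, 2025.

[7] X. Mestre, "Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates," *IEEE Trans. Inf. Theory*, vol. 54, no. 11, pp. 5113–5129, 2008.

[8] Z. D. Bai and W. Zhou, "Large sample covariance matrices without independence structures in columns," *Statist. Sinica*, vol. 18, pp. 425–442, 2008.

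[9] P. Yaskov, "A short proof of the Marchenko–Pastur theorem," arXiv:1506.04922, 2015.

[10] F. Benaych-Georges and R. Couillet, "Spectral analysis of the Gram matrix of mixture models," *ESAIM Probab. Stat.*, vol. 20, pp. 217–237, 2016.

[11] F. Bach, "Regularized variational and spectral log-density-ratio estimation in the Gaussian location model," arXiv:2607.01895, 2026.

[12] Z. D. Bai, J. Hu, G. Pan and W. Zhou, "Convergence of the empirical spectral distribution function of Beta matrices," arXiv:1208.5953, 2012.

[13] S. Zheng, Z. D. Bai and J. Yao, "CLT for eigenvalue statistics of large-dimensional general Fisher matrices with applications," *Bernoulli*, vol. 23, no. 2, 2017.

[14] Z. D. Bai and Y. Q. Yin, "Limit of the smallest eigenvalue of a large dimensional sample covariance matrix," *Ann. Probab.*, vol. 21, pp. 1275–1294, 1993.

[15] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge University Press, 1989, pp. 148–188.

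[16] W. Rudin, *Real and Complex Analysis*, 3rd ed., McGraw-Hill, 1987.

[17] U. Haagerup and S. Möller, "The law of large numbers for the free multiplicative convolution," arXiv:1211.4457, 2012.
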